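# Beating Grönwall Is NP-Hard: Tightness Thresholds for Bounding Tubes of Continuous-Depth Models

Claude

*Autonomous unpublished manuscript*

## Abstract

GoTube aims to enclose all trajectories from an initial ball in a tube whose radii are within a factor $\mu$ of optimal. We study which factors can be reached efficiently, for Euclidean balls in growing dimension, by algorithms that may use randomness and read the network's weights. For an $L$-Lipschitz model, Grönwall's inequality gives the factor $e^{2LT}$ at horizon $T$ without any simulation. We prove that, for every fixed $T>0$, every smaller factor is NP-hard, already for neural ODEs with a linear leak and one hidden tanh layer. For continuous-time recurrent networks with saturating linear activation, weight norm at most $w$ and nonnegative self-weights, the exact threshold is $e^{wT}$. For recurrent tanh networks we prove hardness below $e^{wT/2}/(1+wT)$, without a matching upper bound. Finally, for $L$-Lipschitz ReLU models around an equilibrium in dimension $n$, every fixed $1<\mu<e^{2LT}$ is attainable in time $2^{O(n)}$ and, under the randomized exponential time hypothesis, requires time $2^{n/\mathrm{polylog}\,n}$, both up to factors polynomial in the input length.

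## Introduction

Neural ODEs (Chen et al. 2018) and continuous-time recurrent neural networks (CT-RNNs) define their outputs through differential equations. A bounding tube certifies their robustness by limiting how far a perturbed trajectory can move from the nominal one.

Deterministic tools such as LRT-NG (Gruenbacher et al. 2020) accumulate overapproximation, so their tubes can become exponentially loose in time. GoTube (Gruenbacher et al. 2021b) avoids this wrapping effect by sampling. Its radius is the largest sampled distance times a chosen factor $\mu>1$, and its experiments show that runtime can be exchanged for tightness. Its authors note that the cost is exponential in the dimension, and they suggest better sampling, better Lipschitz estimates and faster solvers. How tight can a tube be if it must be computed in polynomial time?

Sampling lower bounds do not answer this question, because a verifier can inspect the weights. We answer it by reductions from 3SAT. For three classes of models, the best factor is the one that Grönwall's inequality provides for free.

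The reductions must use the entire Lipschitz budget. If the formula is unsatisfiable, every trajectory has to approach the center at nearly the fastest permitted rate. If it is satisfiable, some trajectory has to follow the opposite extreme from time zero onward. Our contributions are:

- A construction that hides the dynamics of one self-exciting neuron in a large symmetric network, with no loss in weight norm, so that its presence is NP-hard to detect.
- Exact tightness thresholds at every fixed horizon for the first three classes in Table 1. For example, GoTube's setting $\mu=1.1$ is NP-hard for Lipschitz tanh neural ODEs once $LT\ge0.05$.
- Nearly matching exponential bounds on the runtime for Lipschitz ReLU models, for every fixed factor between $1$ and the threshold. The lower bound assumes the randomized exponential time hypothesis.

**Table 1.** Tightness at horizon $T$. The classes are defined in the Setup.

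| Class | NP-hard (this paper) | Given by Grönwall |
|---|---|---|
| Saturating CT-RNNs $\mathcal S_w$ | $\mu<e^{wT}$ | $\mu>e^{wT}$ |
| Lipschitz tanh neural ODEs $\mathcal N_L$ | $\mu<e^{2LT}$ | $\mu>e^{2LT}$ |
| Lipschitz ReLU neural ODEs $\mathcal R_L$ | $\mu<e^{2LT}$ | $\mu>e^{2LT}$ |
| Tanh CT-RNNs $\mathcal T_w$ | $\mu<e^{wT/2}/(1+wT)$ | $\mu>e^{2wT}$ |

## Related Work

**Sampling-based Reachability.** Covering arguments underlie stochastic Lagrangian reachability (Gruenbacher et al. 2021a), GoTube and the method of Lew et al. (2021). The closest lower bounds are due to Liu et al. (2026a,b). They show that Hausdorff approximation from independent trajectory endpoints needs a number of samples exponential in the dimension and, for expanding systems, in the horizon. Their later paper explicitly excludes adaptive and model-aware methods. Our bounds cover both and concern only one radius. Unlike theirs, they rest on complexity assumptions.

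**Complexity of Verification.** Verifying a ReLU network and computing its Lipschitz constant are NP-hard (Katz et al. 2017; Virmaux and Scaman 2018), and strong inapproximability results are known (Jordan and Dimakis 2020; Froese et al. 2025). A multiplicative gap in a network's output does not by itself give a gap for tubes. An output that is small relative to the initial radius barely changes the flow over a fixed horizon.

For ODEs, Kawamura (2010) proves PSPACE-completeness of high-precision integration. Bournez, Cohen and Wurm (2026) prove NP-completeness of discretized neural ODE reachability in dimension five, with the number of steps given in unary. In our instances, the horizon, the Lipschitz constant and the relative accuracy are constants, and each trajectory is easy to simulate.

**Hardness of Approximation.** We use parallel repetition (Raz 1998) and the Fourier decoding of Håstad (2001). Our queries draw on the Hadamard-code constructions of Khot and Saket (2006) and Chan (2016). Related geometric reductions appear in Briët, Regev and Saket (2017) and Bhattiprolu, Lee and Naor (2021). Chan, Papailiopoulos and Rubinstein (2016) obtain gaps for sparse eigenvectors under the Small-Set Expansion hypothesis, which we do not need. Theorem 3 combines the quasi-linear PCP of Bafna, Minzer and Vyas (2024) with the collision-value estimate of Dinur and Steurer (2014).

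## Setup

*Continuous-depth models.* Let $f:\mathbb R^n\to\mathbb R^n$ be Lipschitz, and let $\chi(t,x)$ be the flow of $\dot x=f(x)$. Unmarked norms are Euclidean for vectors and spectral for matrices. Scalar functions act on vectors entrywise.

*Maximum perturbation.* For the initial ball $\mathcal B_0=B(x_0,\delta_0)$, the optimal tube radius at time $t$ is

$$m(t)=\max_{x\in\mathcal B_0}\|\chi(t,x)-\chi(t,x_0)\|.$$

**Definition 1 (Model Classes).** Fix rational $L,w>0$, and let $\operatorname{sat}(z)=\min(1,\max(0,z))$.

- $\mathcal S_w$ consists of the fields $-x+W\operatorname{sat}(x)+b$ with $\|W\|\le w$ and all $W_{ii}\ge0$.
- $\mathcal N_L$ consists of the $L$-Lipschitz fields of the form $-Lx+W_2\tanh(W_1x)$.
- $\mathcal R_L$ consists of the $L$-Lipschitz ReLU networks with $f(0)=0$. For this class, $x_0=0$.
- $\mathcal T_w$ consists of the fields $-x+W\tanh(x)$ with $\|W\|\le w$.

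An instance lists the rational weights, $x_0$ and $\delta_0$. We write $N$ for its bit length. The numbers $L,w,T,\mu$ are fixed constants.

**Definition 2 (Verifier).** A *$\mu$-verifier* for a class is a randomized algorithm that, on every instance, returns a number in $[m(T),\mu\,m(T)]$ with probability at least $2/3$.

A $\mu$-tight tube supplies such a number through its last ball, so lower bounds for verifiers apply to tubes.

**Definition 3 (Hard Tightness).** Tightness $\mu$ is *NP-hard* for a class if there are positive constants $\lambda_1>\mu\lambda_0$ and a polynomial-time map from 3SAT formulas to instances with the following property. Satisfiable formulas give $m(T)\ge\lambda_1\delta_0$, and unsatisfiable formulas give $m(T)\le\lambda_0\delta_0$.

In this case a polynomial-time $\mu$-verifier implies $\mathrm{NP}\subseteq\mathrm{BPP}$: divide its output by $\delta_0$ and compare with a rational number between $\mu\lambda_0$ and $\lambda_1$.

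*The Grönwall tube.* The following bounds hold:

$$
\begin{aligned}
e^{-Lt}&\le m(t)/\delta_0\le e^{Lt}&&\text{on }\mathcal N_L\text{ and }\mathcal R_L,\\
e^{-t}&\le m(t)/\delta_0\le e^{(w-1)t}&&\text{on }\mathcal S_w,\\
e^{-(w+1)t}&\le m(t)/\delta_0\le e^{(w-1)t}&&\text{on }\mathcal T_w.
\end{aligned}\tag{1}
$$

All but the lower bound on $\mathcal S_w$ follow by applying Grönwall's inequality to the distance between two trajectories. For the remaining bound, mollify $\operatorname{sat}$. The resulting field has divergence at least $-n$, so Liouville's formula gives the reachable set volume at least $e^{-nt}\operatorname{vol}(\mathcal B_0)$. Any ball containing it has radius at least $e^{-t}\delta_0$. The mollified flows converge uniformly, which proves the bound.

Returning a close rational upper approximation of the right-hand bound, times $\delta_0$, gives the last column of Table 1.

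## Main Results

We begin with the construction behind the CT-RNN and tanh bounds. It uses activations that suppress small inputs and cap large ones.

**Definition 4 (Gate).** A *gate* is a nondecreasing, $1$-Lipschitz function $\phi:\mathbb R\to\mathbb R$ with $|\phi(z)|\le C_\phi\min(1,z^2)$ for some constant $C_\phi>0$.

We use the gates $\operatorname{sat}(z-\theta)$, for $\theta>0$, and

$$\phi_R(z)=R\tanh(z/R)-\tanh z,\qquad R\ge1.\tag{2}$$

The function $\phi_R$ is a gate because it is smooth and bounded, $\phi_R(0)=\phi_R'(0)=0$, and $\phi_R'(z)=\operatorname{sech}^2(z/R)-\operatorname{sech}^2z\in[0,1]$.

**Theorem 1 (Hidden Neuron).** *Fix a gate $\phi$ and $\alpha,r_0,T,\eta>0$. Let $r$ solve*

$$\dot r=-r+\alpha\phi(r),\qquad r(0)=r_0.$$

*A polynomial-time algorithm maps each 3SAT formula to a positive integer $q$ and a rational symmetric matrix $A$ with $0\preceq A\preceq I$ such that the following holds. For either field*

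$$f(x)=-x+\alpha A\phi(x)\qquad\text{or}\qquad f(x)=-x+\alpha A\phi(Ax),$$

*the initial ball $B(0,r_0q)$, and all $t\in[0,T]$:*

1. *if the formula is satisfiable, then $m(t)\ge q\,(r(t)-\eta)$;*
2. *if it is unsatisfiable, then $m(t)\le q\,(r_0e^{-t}+\eta)$.*

*Proof sketch* (all complete proofs are in the Appendix). A satisfying assignment selects $q^2$ neurons whose indicator vector is almost fixed by $A$. Started together, they behave like the scalar neuron $r$. Without a satisfying assignment, $A$ almost annihilates every vector with bounded entries and $\ell_1$-norm $O(q^2)$, and the gate produces only such vectors.

The difficulty is that a perturbation may activate many conflicting answers to the same test. We therefore combine tests of very different sizes. Each test sends a bounded signal, and all larger tests nearly reject every such signal. The signals of different sizes are then almost orthogonal, so their average is small.

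Both of our gates can be tuned to act almost as the identity along $r$. The two cases then approach the two sides of (1).

**Theorem 2 (Tightness Thresholds).** *Fix $T>0$ and rational $L,w>0$. Tightness $\mu\ge1$ is NP-hard*

- *(a) for $\mathcal S_w$ if $\mu<e^{wT}$, even when $W$ is symmetric and positive semidefinite;*
- *(b) for $\mathcal N_L$ if $\mu<e^{2LT}$;*
- *(c) for $\mathcal T_w$ if $\mu<e^{wT/2}/(1+wT)$.*

*In every hard instance, $x_0$ is an equilibrium.*

*Proof sketch.* Part (a) uses the first field of Theorem 1 with a shifted saturation. Part (b) uses the second with $\phi_R$ and $\alpha=2$, which makes it $1$-Lipschitz. Part (c) realizes $\phi_R$ by copies of ordinary tanh neurons and loses a factor of two in the weight norm.

By (1), the thresholds in (a) and (b) are exact. Part (a) includes $w<1$, where the network is globally contracting. Our last result allows superpolynomial time.

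**Theorem 3 (Runtime versus Tightness).** *Fix $T>0$, rational $L>0$ and $1<\mu<e^{2LT}$. For $\mathcal R_L$, tightness $\mu$ is NP-hard, and there is a $\mu$-verifier with runtime $2^{O(n)}\mathrm{poly}(N)$. Under the randomized exponential time hypothesis, there is a constant $C$ such that no $\mu$-verifier has runtime $2^{n/(\log n)^C}\mathrm{poly}(N)$.*

*Proof sketch.* We use the field $-x+2Q\Pi(Qx)$. Here $\Pi$ projects onto a polytope of local labelings of a Label Cover instance, and $Q$ averages labels that should agree. A consistent labeling survives both maps and grows at rate $1$. If all labelings are far from consistent, the averaging leaves almost nothing and the ball shrinks at rate nearly $1$. The upper bound is a standard covering argument.

## Discussions, Scope and Conclusions

For the first three classes in Table 1, no polynomial-time verifier improves on Grönwall's factor by any fixed ratio unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Worst-case looseness that is exponential in the horizon is thus forced on statistical and symbolic methods alike.

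**What does this mean for GoTube?** Its convergence theorem asserts that some finite sample size suffices, which is compatible with our results. Under the hypothesis of Theorem 3, however, changes to sampling, Lipschitz estimation or integration leave its worst-case cost on $\mathcal R_L$ nearly exponential. Raising $\mu$ does not change this as long as $\mu<e^{2LT}$.

**Does lower confidence help?** Consider an algorithm that never returns more than $\mu\,m(T)$, as is true of GoTube with exact integration. It never reaches $\lambda_1\delta_0$ on an unsatisfiable instance. Suppose that it runs in polynomial time at an NP-hard tightness and is conservative with probability at least $1/\mathrm{poly}(N)$. Repeating it then gives $\mathrm{NP}=\mathrm{RP}$.

**What about other shapes?** The diameter of the reachable set lies between $m(T)$ and $2m(T)$. Our lower bounds therefore apply, up to a factor of two, to estimating that diameter. They do not address the volume of ellipsoidal or other nonspherical enclosures.

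**Limitations.** The results are asymptotic and concern the worst case, so they do not predict performance on trained benchmark networks. The reduction in Theorem 1 has a very large polynomial degree. The hard CT-RNN instances use $\delta_0=\Theta(\sqrt n)$, a constant root-mean-square perturbation per neuron. In $\mathcal N_L$ and $\mathcal R_L$, rescaling the state gives any prescribed rational radius. We have not determined the exact threshold for $\mathcal T_w$.

## Appendix: Proofs of the Theorems

In the *clause–variable game*, a referee draws a uniform clause and a uniform variable of that clause. The first player sees the clause and names one of its satisfying assignments. The second sees the variable and names a bit. They win if they agree on the variable. In the $\ell$-fold repetition, they receive $\ell$ independent questions at once and must agree in every coordinate.

**Fact 1** (Arora et al. 1998; Raz 1998; see Feige 1998, Section 2). *There are a constant $\rho\in(0,1)$ and a polynomial-time map from 3SAT formulas to formulas with three distinct variables per clause such that the following holds. Satisfiable formulas remain satisfiable. For an unsatisfiable input and every $\ell$, the $\ell$-fold repeated game of the output is won with probability at most $\rho^\ell$.*

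**Lemma 1 (Hidden Set).** *For every fixed $\varepsilon>0$, a polynomial-time algorithm maps each 3SAT formula to a positive integer $q$ and a rational symmetric $n\times n$ matrix $A$, with $0\preceq A\preceq I$, such that:*

1. *if the formula is satisfiable, some $y^\star\in\{0,1\}^n$ has $\|y^\star\|=q$ and $\|Ay^\star-y^\star\|\le\varepsilon q$;*
2. *if it is unsatisfiable, then $\|Ay\|\le\varepsilon q$ whenever $\|y\|_\infty\le1$ and $\|y\|_1\le q^2$.*

*Proof.* Apply Fact 1, and let $\mathcal C$ be the resulting collection of clauses.

*Parameters.* Put $\kappa=(3+\sqrt\rho)/4<1$. Choose a perfect square $J\ge2/\varepsilon^2$ and an integer $s\ge1$ with $2^{1-s}\le\varepsilon^2$. Choose positive even integers $K_1<\dots<K_J=K$ successively so that, with $D_j=2^s7^{K_j}$,

$$D_{j-1}\,\kappa^{K_j/3}\le J^{-2}\qquad(2\le j\le J).\tag{S1}$$

These parameters depend only on $\varepsilon$.

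*Queries.* For a clause $c$, a position $p\in\{1,2,3\}$ and $z\in\mathbb F_2^3$, let $v(c,p)$ be the $p$-th variable of $c$, and define

$$\omega(c,p,z)=\begin{cases}(v(c,p),z_p)&\text{if }z\in\{0,e_p\},\\(c,z)&\text{otherwise.}\end{cases}$$

Extend $\omega$ coordinatewise to $K$-tuples. Let $\nu$ be its law when $c\in\mathcal C^K$, $p\in\{1,2,3\}^K$ and $z\in\mathbb F_2^{3K}$ are independent and uniform. We work in $L^2(\nu)$, on the finite support of $\nu$.

*Neurons.* A *block* is a pair $(c,M)\in\mathcal C^K\times\mathbb F_2^{3K\times s}$. Its *labels at level $j$* are the $D_j$ pairs $(a,\beta)$, where $\beta\in\mathbb F_2^s$, $a=(a_1,\dots,a_{K_j})$, and each $a_i\in\mathbb F_2^3$ satisfies $c_i$. There is one neuron for each level, block and label. Let $n$ be their number. Let $q^2$ be $J$ times the number of blocks, which is a perfect square.

For a vector $y_j$ on the neurons of level $j$, write

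$$|y_j|_r^r=\mathbb E_{c,M}\sum_{a,\beta}|y_j(c,M,a,\beta)|^r,$$

and use the inner product belonging to $r=2$.

*The matrix.* Let $M_j$ consist of the last $3(K-K_j)$ rows of $M$. For $z\in\mathbb F_2^{3K_j}$ and $u\in\mathbb F_2^s$, put

$$\omega_j=\omega\big(c,p,(z,M_ju)\big).$$

For each fixed $u\ne0$, the vector $M_ju$ is uniform. Hence, for uniform $c,M,p,z$, the query $\omega_j$ has law $\nu$ at every level. For $g\in L^2(\nu)$ define

$$(U_jg)(c,M,a,\beta)=\mathbb E_{p,z,u}\Big[\mathbf 1_{u\ne0}\,(-1)^{a\cdot z+\beta\cdot u}\,g(\omega_j)\Big].$$

Jensen's inequality in $p$ and Bessel's inequality for the characters of $(z,u)$ give, in every block,

$$\sum_{a,\beta}(U_jg)(c,M,a,\beta)^2\le\mathbb E_{p,z,u}\big[\mathbf 1_{u\ne0}\,g(\omega_j)^2\big].\tag{S2}$$

Averaging over blocks shows that $U_j$ has operator norm at most $1$. The definition also gives $|\langle y_j,U_jg\rangle|\le D_j\|y_j\|_\infty\,\mathbb E_\nu|g|$. By duality,

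$$\|U_j^*y_j\|_\infty\le D_j\|y_j\|_\infty.\tag{S3}$$

Give $\mathbb R^n$ the inner product $q^{-2}\,y\cdot y'$, which is the average of the inner products of the levels. Then $Ug=(U_1g,\dots,U_Jg)$ has operator norm at most $1$, and

$$U^*y=\frac1J\sum_jU_j^*y_j.$$

Set $A=UU^*$. Our inner product is a multiple of the standard one, so $A$ is symmetric and $0\preceq A\preceq I$. Its entries are $q^{-2}\sum_\omega U_{i\omega}U_{i'\omega}/\nu(\omega)$. They are rational and computable in polynomial time, since $J,K,s$ are constants.

*Satisfiable case.* Let $\sigma$ be a satisfying assignment. Give a single-coordinate query $(v,\zeta)$ the value $(-1)^{\zeta\sigma(v)}$, and a query $(c,z)$ the value $(-1)^{z\cdot\sigma|_c}$. In either case, $\omega(c,p,z)$ receives the value $(-1)^{z\cdot\sigma|_c}$.

Let $g^\star$ be the product of these values over all $K$ coordinates. Then $\|g^\star\|_\nu=1$ and

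$$g^\star(\omega_j)=(-1)^{a^\star\cdot z+\beta^\star\cdot u},\qquad a^\star=(\sigma|_{c_i})_{i\le K_j},\quad\beta^\star=M_j^\top(\sigma|_{c_i})_{i>K_j}.$$

Let $y^\star$ indicate the label $(a^\star,\beta^\star)$ in every block at every level. Then $\|y^\star\|=q$, and $Ug^\star$ equals $1-2^{-s}$ on the support of $y^\star$. Therefore

$$q^{-2}\,y^\star\cdot Ay^\star=\|U^*y^\star\|_\nu^2\ge\langle U^*y^\star,g^\star\rangle_\nu^2=(1-2^{-s})^2\ge1-\varepsilon^2.$$

Since $(I-A)^2\preceq I-A$, the first claim follows.

*Unsatisfiable case, one level.* We show that $\|g\|_\infty\le1$ implies

$$\mathbb E_{c,M}\max_{a,\beta}|(U_jg)(c,M,a,\beta)|\le\kappa^{K_j}.\tag{S4}$$

Choose a maximizing label in each block, and call its first part $a(c,M)$. Given $p$, generate a uniform $z$ as follows. Put each $i\le K_j$ into a set $S$ independently with probability $1/4$. For $i\in S$, set $z_i=\zeta_ie_{p_i}$ with a uniform bit $\zeta_i$. For the other $i\le K_j$, draw $z_i$ uniformly outside $\{0,e_{p_i}\}$.

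By the triangle inequality, the left side of (S4) is at most

$$\mathbb E\,\Big|\mathbb E_\zeta\big[(-1)^{a(c,M)\cdot z}g(\omega_j)\big]\Big|,$$

where the outer expectation covers everything except $\zeta$.

Condition on $M,u,S$, on $(c_i,p_i)$ for all $i\le K$ outside $S$, and on $z_i$ for all $i\le K_j$ outside $S$. The pairs $(c_i,p_i)_{i\in S}$ remain independent and uniform. Now $g(\omega_j)$ depends only on $\zeta$ and $v=(v(c_i,p_i))_{i\in S}$; write it as $G_v(\zeta)$. The inner absolute value is $|\widehat G_v(\tau)|$, where $\widehat G_v$ is the Fourier transform on $\mathbb F_2^S$ and $\tau_i$ is the $p_i$-th bit of $a_i(c,M)$.

Consider the $|S|$-fold repeated game. The first player answers $(a_i(c,M))_{i\in S}$, which depends only on her clauses and the fixed data. The second, given $v$, answers each $\tau'$ with probability at least $\widehat G_v(\tau')^2$. This is possible because these numbers sum to at most $1$ by Parseval's identity. Fact 1 gives

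$$\mathbb E\,\widehat G_v(\tau)^2\le\rho^{|S|},$$

which also holds trivially for empty $S$. Cauchy–Schwarz and $\mathbb E_S\,\rho^{|S|/2}=\kappa^{K_j}$ prove (S4).

By (S2), the squares in each block sum to at most $1$. Thus $|U_jg|_3^3\le\kappa^{K_j}$. By scaling, every $g$ satisfies

$$|U_jg|_3\le\kappa^{K_j/3}\|g\|_\infty.\tag{S5}$$

*Unsatisfiable case, all levels.* Suppose $\|y\|_\infty\le1$ and $\|y\|_1\le q^2$. Then $\sum_j|y_j|_1\le J$, so

$$\sum_j\|U_j^*y_j\|_\nu^2\le\sum_j|y_j|_2^2\le J,\qquad|y_j|_{3/2}\le J^{2/3}.$$

For $i<j$, Hölder's inequality with (S3), (S5) and (S1) gives

$$|\langle U_i^*y_i,U_j^*y_j\rangle_\nu|\le|U_jU_i^*y_i|_3\,|y_j|_{3/2}\le D_i\,\kappa^{K_j/3}J^{2/3}\le\frac1J.$$

There are fewer than $J^2$ cross terms. Hence

$$q^{-2}\|Ay\|^2\le\|U^*y\|_\nu^2\le\frac{J+J}{J^2}\le\varepsilon^2.\qquad\blacksquare$$

### Proof of Theorem 1

We show that the output of Lemma 1 works for every sufficiently small $\varepsilon$. Write both fields as $f(x)=-x+\alpha A\phi(Px)$, with $P\in\{I,A\}$. The origin is an equilibrium, and the nonlinear term is $\alpha$-Lipschitz. Put $\Lambda=\max(1,r_0e^{\alpha T})$. On $[0,T]$ we have $0<r(t)\le r_0e^{\alpha T}$, and all trajectories from $B(0,r_0q)$ have norm at most $\Lambda q$.

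*Unsatisfiable case.* A gate satisfies $\|\phi(x)\|_\infty\le C_\phi$ and $\|\phi(x)\|_1\le C_\phi\|x\|^2$. For any $H\ge1$, applying Lemma 1 to $\phi(x)/(C_\phi H^2)$ gives

$$\|x\|\le Hq\quad\Longrightarrow\quad\|A\phi(x)\|\le C_\phi H^2\varepsilon q.\tag{S6}$$

Variation of constants now yields $m(t)\le q\,(r_0e^{-t}+\alpha C_\phi\Lambda^2\varepsilon)$.

*Satisfiable case.* Let $\xi(t)=r(t)y^\star$. Since $y^\star$ is a zero-one vector and $\phi(0)=0$, we have $\phi(\xi)=\phi(r)y^\star$. Therefore

$$\|f(\xi)-\dot\xi\|\le\alpha\|\phi(P\xi)-\phi(\xi)\|+\alpha|\phi(r)|\,\|Ay^\star-y^\star\|\le2\alpha\Lambda\varepsilon q.$$

Grönwall's inequality gives $\|\chi(t,r_0y^\star)-\xi(t)\|\le2\alpha\Lambda Te^{\alpha T}\varepsilon q$. As $r_0y^\star$ lies in the initial ball,

$$m(t)\ge q\,\big(r(t)-2\alpha\Lambda Te^{\alpha T}\varepsilon\big).$$

Both error terms are at most $\eta q$ for a sufficiently small constant $\varepsilon$. $\blacksquare$

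### Proof of Theorem 2

If a gate satisfies $\phi(z)\ge z-\theta$ on $[0,r_0e^{\alpha T}]$, then $\dot r\ge(\alpha-1)r-\alpha\theta$ on $[0,T]$. Hence

$$\frac{r(T)}{r_0}\ge e^{(\alpha-1)T}-\frac{\theta}{r_0}\,\alpha Te^{\alpha T}.\tag{S7}$$

**(a)** Take $\alpha=w$, a rational $r_0\in(0,e^{-wT}]$, and $\phi(z)=\operatorname{sat}(z-\theta)$ with rational $\theta>0$. Then (S7) applies. Set

$$W=wA,\qquad b=x_0=-\theta\mathbf 1,\qquad\delta_0=r_0q.$$

This model belongs to $\mathcal S_w$. In the coordinate $x-x_0$, it is the first field of Theorem 1. As $\theta$ and $\eta$ tend to zero, the two bounds on $m(T)/\delta_0$ tend to $e^{(w-1)T}$ and $e^{-T}$. Suitable constants make their ratio exceed any given $\mu<e^{wT}$.

**(b)** Multiplying a field by $L$ rescales time, so it suffices to treat $L=1$. For $z\ge0$, the inequality $\tanh z\ge z-z^3/3$ gives

$$\phi_R(z)\ge z-1-\frac{z^3}{3R^2}.$$

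Given $\alpha$ and $r_0$, choose an integer $R\ge1$ with $3R^2\ge(r_0e^{\alpha T})^3$. Then (S7) holds with $\theta=2$, and its error term tends to zero as $r_0\to\infty$.

Take $\alpha=2$, $\eta=1$, a large integer $r_0$, and $\delta_0=r_0q$. The second field of Theorem 1 is

$$f(x)=-x+2RA\tanh(Ax/R)-2A\tanh(Ax).$$

It has one hidden tanh layer. Its Jacobian is $-I+2ADA$, where $D$ is diagonal with entries in $[0,1]$. This matrix is symmetric with spectrum in $[-1,1]$, so $f\in\mathcal N_1$. As $r_0\to\infty$, the two bounds on $m(T)/\delta_0$ tend to $e^T$ and $e^{-T}$.

**(c)** Take $\alpha=w/2$, $\eta=1$, and a large $r_0$ for which $\sqrt2\,r_0$ is an integer. Choose $R$ as in (b). In $\mathbb R^{R^2+1}$, let

$$v_\pm=(1/R,\dots,1/R,\pm1),\qquad\|v_\pm\|=\sqrt2.$$

Set $W=\alpha\,(v_+v_-^\top)\otimes A$, $x_0=0$ and $\delta_0=\sqrt2\,r_0q$. Then $\|W\|\le w$.

The map $\Phi(X)=(v_-^\top\otimes I)\tanh X$ is $\sqrt2$-Lipschitz and satisfies $\Phi(v_+\otimes\xi)=\phi_R(\xi)$. The CT-RNN is

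$$\dot X=-X+v_+\otimes\alpha A\Phi(X).$$

The subspace of vectors $v_+\otimes\xi$ is invariant, and on it $\dot\xi=-\xi+\alpha A\phi_R(\xi)$. In the satisfiable case, Theorem 1 therefore gives $m(T)/\delta_0\ge(r(T)-1)/r_0$. By (S7), this is at least $e^{(w/2-1)T}-O(1/r_0)$.

In the unsatisfiable case, every trajectory from the initial ball has the form

$$X(t)=e^{-t}X(0)+v_+\otimes\xi(t),\qquad\dot\xi=-\xi+\alpha A\Phi(X),\qquad\xi(0)=0.$$

Since $\|X(t)\|\le\delta_0e^{wT}$, we have $\|\xi(t)\|\le Hq$ with $H=\max(1,2r_0e^{wT})$. The Lipschitz bound on $\Phi$ and (S6) give

$$\|A\Phi(X(t))\|\le\sqrt2\,e^{-t}\delta_0+C_{\phi_R}H^2\varepsilon q.$$

Integrating the equation for $\xi$ yields

$$\frac{m(T)}{\delta_0}\le(1+wT)e^{-T}+\frac{\alpha C_{\phi_R}H^2}{r_0}\,\varepsilon.$$

Choose $r_0$ large and then $\varepsilon$ small. The ratio of the two bounds then exceeds any given $\mu<e^{wT/2}/(1+wT)$. $\blacksquare$

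### Proof of Theorem 3

A *Label Cover* instance consists of a bipartite graph with edge set $E$, alphabets $\Sigma$ and $\Gamma$, and maps $\pi_e:\Sigma\to\Gamma$. A labeling gives each left vertex $u$ a label $a_u\in\Sigma$ and each right vertex $v$ a label $b_v\in\Gamma$. It satisfies $e=uv$ if $\pi_e(a_u)=b_v$. The *value* is the largest fraction of edges that a labeling satisfies.

**Fact 2** (Bafna, Minzer and Vyas 2024, Theorem 1.2). *For every $\varepsilon>0$, there is a polynomial-time map from 3SAT formulas with $k$ clauses to Label Cover instances of size $k(\log k)^{O_\varepsilon(1)}$ with alphabets of size $O_\varepsilon(1)$. The value is $1$ for satisfiable formulas and at most $\varepsilon$ otherwise.*

**Fact 3** (Ovchinnikov 2002). *A continuous piecewise affine function $\mathbb R^d\to\mathbb R$ with finitely many pieces is a maximum of minima of its affine pieces.*

By sparsification (Impagliazzo, Paturi and Zane 2001), the randomized exponential time hypothesis excludes bounded-error algorithms for 3SAT with runtime $2^{o(k)}$. After rescaling time, we may again assume $L=1$.

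*The field.* Fix an integer $R\ge2e^T$, and choose $\varepsilon>0$ so that

$$\mu\,(e^{-T}+2R\sqrt\varepsilon)<e^T.\tag{S8}$$

Apply Fact 2. The state space is $\mathbb R^{E\times\Gamma}$, and $\delta_0=\lceil\sqrt{|E|}\rceil$.

Let $Q$ replace each entry $x(uv,b)$ by the average of $x(e,b)$ over the edges $e$ at $v$. This is an orthogonal projection. For a left vertex $u$ and $a\in\Sigma$, let $h_{u,a}$ be the indicator vector of $\{(e,\pi_e(a)):e\ni u\}$. On the coordinates belonging to edges at $u$, define

$$Z_u=\operatorname{conv}\big(\{0\}\cup\{Rh_{u,a}:a\in\Sigma\}\big).$$

Let $\Pi$ be the Euclidean projection onto $Z=\prod_uZ_u$, and set

$$f(x)=-x+2Q\Pi(Qx).$$

Clearly $f(0)=0$. Put $\Delta=Q\Pi(Qx)-Q\Pi(Qy)$. Projection onto a closed convex set is firmly nonexpansive, so

$$\langle\Delta,x-y\rangle\ge\|\Pi(Qx)-\Pi(Qy)\|^2\ge\|\Delta\|^2.$$

Expanding the square gives $\|2\Delta-(x-y)\|\le\|x-y\|$. Thus $f$ is $1$-Lipschitz.

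*The network.* Let the columns of $H_u$ be a basis of $\operatorname{span}Z_u$ chosen from the $h_{u,a}$. There are $d\le|\Sigma|$ columns. Projection onto $Z_u$ factors through projection onto its span, so it has the form $H_u\psi_u(H_u^\top x)$ for a continuous map $\psi_u:\mathbb R^d\to\mathbb R^d$.

The projection of a point onto $Z_u$ equals its projection onto the affine hull of some subset of the generating points. Hence each coordinate of $\psi_u$ is piecewise affine, with pieces among at most $2^{|\Sigma|+1}$ explicit rational affine functions. By Fact 3, it equals one of constantly many max–min formulas in those functions.

To find a correct formula, remove duplicate functions and consider the open cells on which their order is strict and constant. On each cell, the coordinate and each candidate formula agree with a single piece. It therefore suffices to test one point per cell. Linear programming finds these points, and trying all subsets of generators evaluates $\psi_u$ there. Maxima, minima and linear maps are expressible with ReLUs, so we obtain a ReLU network for $f$ in polynomial time.

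*Satisfiable case.* Take a labeling that satisfies every edge, and let $h=\sum_uh_{u,a_u}$. Then $Qh=h$, $\|h\|=\sqrt{|E|}$, and $rh\in Z$ for $0\le r\le R$. Thus $f(rh)=rh$ on this segment. The trajectory starting at $r=\delta_0/\|h\|\le2$ stays on the segment until time $T$, so $m(T)\ge e^T\delta_0$.

*Unsatisfiable case.* The convex function $\|Qy\|^2$ attains its maximum on $Z$ at a point whose block at each $u$ is $0$ or some $Rh_{u,a_u}$. For this point, let $p_v(b)$ be the fraction of edges $e$ at $v$ with $y(e,b)=R$. Since $\sum_bp_v(b)\le1$,

$$\|Qy\|^2=R^2\sum_v\deg(v)\sum_bp_v(b)^2\le R^2\sum_v\deg(v)\max_bp_v(b)\le R^2\varepsilon|E|.$$

For the last step, give each $v$ a maximizing label and complete the left labeling arbitrarily. This satisfies at least $\sum_v\deg(v)\max_bp_v(b)$ edges. Variation of constants now gives

$$m(T)\le(e^{-T}+2R\sqrt\varepsilon)\,\delta_0.$$

By (S8), tightness $\mu$ is NP-hard.

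*Runtime lower bound.* The dimension satisfies $n=|E||\Gamma|\le k(\log k)^{C_0}$ for a constant $C_0$ and large $k$, and $N=\mathrm{poly}(k)$. A verifier with runtime $2^{n/(\log n)^{C_0+1}}\mathrm{poly}(N)$ would decide 3SAT with bounded error in time $2^{O(k/\log k)}$. This contradicts the hypothesis.

*Runtime upper bound.* Take any instance of $\mathcal R_1$ and a rational constant $\eta>0$. The points of $(\eta\delta_0/\lceil\sqrt n\rceil)\mathbb Z^n$ in $\mathcal B_0$ form an $\eta\delta_0$-net, as rounding coordinates toward zero shows. A volume bound gives $2^{O(n)}$ such points, and backtracking lists them in time $2^{O(n)}\mathrm{poly}(N)$.

Since $f(0)=0$, all trajectories have speed at most $e^T\delta_0$ on $[0,T]$. A constant number of Euler steps therefore computes each endpoint within $\eta\delta_0$. The largest computed norm, rounded within $\eta\delta_0$, differs from $m(T)$ by at most $(e^T+2)\eta\delta_0$.

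Add this error bound to the estimate. The result is at least $m(T)$ and, by (1), at most

$$\big(1+2e^T(e^T+2)\eta\big)\,m(T).$$

For sufficiently small $\eta$, this is at most $\mu\,m(T)$. $\blacksquare$
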